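# Zero-norm regularized problems with general losses: exactness criterion, sharp penalty bound and local equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Pan, Bi and Sun proved that a family of surrogates, including capped $\ell_1$, SCAD and MCP, has the same global minimizers as the zero-norm regularized problem. They require a loss that is locally Lipschitz on a polyhedral domain, and a penalty parameter $\rho$ above a threshold that is not explicit. We improve this theorem in three ways. First, we give a necessary and sufficient condition for an arbitrary lower semicontinuous loss, and verify it for almost all data when the loss is convex or definable. Second, we prove that the data for which a given $\rho$ fails have measure at most $C/\rho$ along each segment of a ray. This holds for all convex losses whose domain has an interior point, and for many discontinuous losses. The constant is explicit and sharp, and it involves no dimension or condition number. Third, for semialgebraic data under the original hypotheses, and for definable losses with almost all data, the surrogates with large $\rho$ create no new local minimizer and retain every strict one.

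**Keywords** Zero-norm regularized problems · Equivalent surrogates · Exact penalty threshold · Local minimizers

**Mathematics Subject Classification** 90C26 · 90C31 · 49J52

## 1 Introduction

Given a matrix $A\in\mathbb R^{n\times p}$, a vector $b\in\mathbb R^n$ and a proper lower semicontinuous (lsc) loss $\vartheta:\mathbb R^n\to[0,+\infty]$, this paper studies the problem

$$\min_{x\in\mathbb R^p}\ \Theta_b(x):=f_b(x)+\nu\|x\|_0,\qquad f_b(x):=\vartheta(Ax-b)+\frac\mu2\|x\|^2, \tag{1}$$

where $\nu>0$, $\mu\ge0$, and $\|x\|_0$ counts the nonzero entries of $x$. Besides the least-squares, $\ell_1$ and check losses, the model admits

$$\vartheta(z)=\delta_{\{\|\cdot\|\le\varepsilon\}}(z)\qquad\text{and}\qquad \vartheta(z)=\#\{i\mid |z_i|>\varepsilon\}. \tag{2}$$

The first is the noise constraint of compressed sensing and has a nonpolyhedral domain. The second counts outliers and is discontinuous.

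Computational methods often replace (1) by a surrogate problem

$$\min_{x\in\mathbb R^p}\ \Theta_{b,\rho}(x):=f_b(x)+\nu\sum_{i=1}^pP(\rho|x_i|). \tag{3}$$

Here $\rho>0$, and $P$ is a concave function that rises from $P(0)=0$ and equals $1$ from some point $c$ onward. The admissible functions, described in Sect. 2.1, include capped $\ell_1$, SCAD [9] and MCP [22]. We ask when (3) is equivalent to (1), how large $\rho$ must be, and whether the equivalence extends to local minimizers.

### 1.1 Existing related works

Le Thi et al. [13] proved equivalence results for capped $\ell_1$ and SCAD with a finite DC loss on a polyhedral set. Bian and Chen [2] treated capped $\ell_1$ with a Lipschitz convex loss on a box, including its local minimizers. Liu, Bi and Pan [14] derived a family of surrogates by penalizing a mathematical program with equilibrium constraints (MPEC). The closest result to ours is due to Zhang, Pan, Bi and Sun [23, Theorem 2], who assume

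**(H)** $\operatorname{dom}\vartheta$ is polyhedral and $\vartheta$ is locally Lipschitz relative to $\operatorname{dom}\vartheta$.

They show that if (H) holds and $\mu>0$, then (1) and (3) have the same global minimizers for all large $\rho$. Their threshold comes from compactness arguments and polyhedral error bounds, and its size is not estimated. Related exact penalty results rest on a calmness assumption for rank constraints [15] or on tailored constraint qualifications [11]. For cardinality constraints, see [21].

For local minimizers, Soubies et al. [18] treated the least-squares loss. Essafri et al. [8] designed penalties that add no local minimizer for separable, strictly convex, twice differentiable losses. They also point out that global equivalence leaves room for spurious local minimizers. These works, like the lower bound theory of [5], compare the concavity of the penalty with the curvature of the loss. That comparison is unavailable for general nonsmooth losses.

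Several of the ideas we use are classical. The link between calmness and exact penalization is due to Clarke [6] and Burke [4], and Clarke deduced almost everywhere calmness from the monotonicity of a value function. Generic regularity of semialgebraic problems is studied in [3, 7]. Bounding a condition measure under random perturbations is the viewpoint of smoothed analysis [1, 19].

### 1.2 The main contributions

The first contribution is a necessary and sufficient condition for equivalence, valid for every lsc loss (Theorem 2). It is an instance of the calmness principle, and it contains [23, Theorem 2]. For convex or definable losses it holds for almost every $b$, with neither polyhedrality nor continuity. Proposition 3 shows that the exceptional set cannot be removed.

The second and principal contribution is a sharp bound on the penalty parameter (Theorem 4). Suppose, for example, that $\vartheta$ is convex and $\vartheta(\pm rA_{\cdot j})\le M$ for every column $A_{\cdot j}$. Let $v(b)<\infty$ be the optimal value of (1). Then, for all $\ell,\rho>0$,

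$$\operatorname{meas}\big\{s\in[-\ell,0]\mid \text{(3) is not equivalent to (1) for the data }e^sb\big\}\le\frac{c\,(v(b)+M\ell)}{\nu r\rho}.$$

The bound contains no Hoffman constant and no count of supports, and it allows $\mu=0$. Its constant is optimal for every admissible $P$. The theorem covers both losses in (2), yields a tail bound for Gaussian observations (Theorem 5), and extends to rank regularization. We know of no earlier bound of this kind for these surrogates.

The last contribution strengthens the conclusion of [23, Theorem 2] from global to local minimizers for tame data (Theorem 7). In particular, let $\vartheta$ be a convex piecewise linear-quadratic loss and $\mu>0$. Then the SCAD, MCP and capped $\ell_1$ surrogates with large $\rho$ have exactly the local minimizers of (1). The proof differentiates with respect to $\rho$ along a curve of local minimizers, so it needs no curvature bound on the loss.

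## 2 Notation and preliminaries

For $S\subseteq\{1,\dots,p\}$, let $S^c$ be its complement and $\mathbb R^S$ the subspace of vectors vanishing outside $S$. Let $x_S\in\mathbb R^p$ be the projection of $x$ onto $\mathbb R^S$. Then

$$f_b(x)=f_{b-Ax_{S^c}}(x_S)+\frac\mu2\|x_{S^c}\|^2. \tag{4}$$

We put $v(b):=\inf\Theta_b$ and call $b$ *feasible* if $v(b)<\infty$. Local minimizers are required to have finite value. The indicator $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere, and "meas" denotes Lebesgue outer measure.

We use Hoffman's bound [10] in the following form. For a polyhedron $D$ and an index set $S$, there is $H>0$ such that

$$\operatorname{dist}\big(x,\{x'\in D\mid x'_{S^c}=y\}\big)\le H\|x_{S^c}-y\|_1 \tag{5}$$

for all $x\in D$ and all $y$ for which the set in braces is nonempty.

### 2.1 Surrogate functions

Let $\mathscr L$ consist of the continuous convex functions $\phi:[0,1]\to\mathbb R$ that have a unique minimizer $t^*$ and satisfy

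$$\phi(t^*)=0,\qquad \phi(1)=1,\qquad c:=\phi'_-(1)<\infty.$$

This is the family of [23] restricted to $[0,1]$, with the finiteness of $\phi'_-(1)$ used there made explicit. For $\phi\in\mathscr L$, set

$$P(t):=\min_{0\le w\le1}\{\phi(w)+(1-w)t\},\qquad t\ge0. \tag{6}$$

With this $P$, problem (3) is problem (14) of [23]. The standard choices are:

- capped $\ell_1$: $\phi(w)=w$;
- SCAD: $\phi(w)=((a-1)w^2+2w)/(a+1)$ with $a>1$;
- MCP: $\phi(w)=(aw-a+2)^2/4$ with $a>2$.

**Lemma 1** *The function $P$ is concave, nondecreasing and $1$-Lipschitz, and*

$$\min\{1,t/c\}\le P(t)\le\min\{1,t\}.$$

*Moreover, $P(t)=1$ if and only if $t\ge c$, and the left derivative $P'_-$ is positive and nonincreasing on $(0,c)$.*

**Proof** By (6), $P$ is a minimum of affine functions with slopes in $[0,1]$, and $P(0)=0$. The choices $w=1$ and $w=t^*$ give the upper bound. We have $P(t)=1$ exactly when $t\ge(1-\phi(w))/(1-w)$ for all $w<1$, that is, when $t\ge c$. Concavity then gives the lower bound, and also $P'_-(t)\ge(1-P(t))/(c-t)>0$ on $(0,c)$. □

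### 2.2 A one-sided maximal inequality

The next lemma is a form of Riesz's rising sun inequality [16]. Appendix A gives a proof that allows jumps.

**Lemma 2** *Let $G:[s_0,s_1]\to\mathbb R$ be nondecreasing and let $\lambda>0$. Let $E$ be the set of $s$ such that $G(s)-G(s')>\lambda(s-s')$ for some $s'\in[s_0,s)$. Then $\operatorname{meas}E\le(G(s_1)-G(s_0))/\lambda$.*

### 2.3 Definable sets and functions

"Definable" refers to a fixed o-minimal structure on the real field, such as the semialgebraic sets. Sets described by first-order formulas in definable data are definable. This applies to $P$ when $\phi$ is definable, and to sets of local minimizers of definable functions. We use the following standard facts; see [20].

**Lemma 3**

*(i) A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function $h:(\alpha,\beta)\to\mathbb R$, with $\beta\le\infty$, is $C^2$ on some interval $(\alpha',\beta)$ on which $\operatorname{sign}h'$ is constant.*

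*(ii) A definable set $Z\subseteq\mathbb R\times\mathbb R^p$ contains the graph of a definable map whose domain is the projection of $Z$ to $\mathbb R$.*

*(iii) Let $Z\subseteq\mathbb R^n\times\mathbb R^m$, $m\ge0$, and $h:Z\to\mathbb R$ be definable. There is a finite partition of $\mathbb R^{n+m}$ into $C^1$ cells such that $Z$ is a union of cells and $h$ is $C^1$ on each cell in $Z$. The projections of the cells form a partition of $\mathbb R^n$ into cells. Cells are connected $C^1$ manifolds, and those that are not open have measure zero.*

*(iv) If $h$ is semialgebraic and $h(t)\to\infty$ as $t\to\infty$, then $h(t)\ge t^a$ for some $a>0$ and all large $t$.*

Cells are built inductively from graphs and bands of $C^1$ functions. Hence a cell in (iii) with open projection $U$ is the image of some $U\times(0,1)^d$ under a $C^1$ map of the form $(u,w)\mapsto(u,X(u,w))$.

## 3 Equivalent surrogates

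In this section we reduce equivalence to the finiteness of a single number, and then determine when that number is finite.

**Definition 1** For feasible $b$, the surrogate is *exact at* $(b,\rho)$ if (1) and (3) have the same optimal value and the same set of global minimizers.

For feasible $b$, let $\kappa(b)$ be the least $k\ge0$ such that

$$f_b(x)+\nu|S|+\nu k\|x_{S^c}\|_1\ge v(b)\qquad\text{for all }x\text{ and all }S. \tag{7}$$

Put $\kappa(b)=\infty$ if there is no such $k$. This number does not depend on $\phi$.

**Lemma 4** *Let $\mu\ge0$ and let $b$ be feasible.*

*(i) If $\rho>c\kappa(b)$, then the surrogate is exact at $(b,\rho)$, and each nonzero entry of a global minimizer has modulus at least $c/\rho$.*

*(ii) If the surrogate is exact at $(b,\rho)$, then $\rho\ge\kappa(b)$.*

**Proof** (i) Given $x$, take $S=\{i\mid\rho|x_i|\ge c\}$. Lemma 1 and (7) give

$$\Theta_b(x)\ge\Theta_{b,\rho}(x)\ge v(b)+\nu\big(\rho/c-\kappa(b)\big)\|x_{S^c}\|_1 .$$

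So the optimal values agree, and each minimizer of (1) minimizes (3). A minimizer $x$ of (3) has $x_{S^c}=0$, and therefore $\Theta_b(x)=\Theta_{b,\rho}(x)=v(b)$.

(ii) By Lemma 1, the left side of (7) with $k=\rho$ is at least $\Theta_{b,\rho}(x)$, which is at least $v(b)$. □

**Remark 1** Part (i) also gives the global exact penalty for the MPEC in [23, Proposition 1]. Apply it with a parameter in $(c\kappa(b),\rho)$. Then $\rho|x_i|>c$ on the support of every global minimizer. For $t>c$ the only minimizer in (6) is $w=1$, so the equilibrium constraint $\sum_i(1-w_i)|x_i|=0$ holds.

**Definition 2** A point $\bar x\in\operatorname{dom}f_b$ with support $S$ is *calm* if there is $L\ge0$ such that

$$f_b(x)\ge f_b(\bar x)-L\|x_{S^c}\|_1\qquad\text{for all }x\text{ near }\bar x.$$

**Proposition 1** *Every local minimizer of (1) is calm in each of the following cases:*

*(i) $\vartheta$ satisfies (H);*

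*(ii) $\vartheta$ is convex, and $b$ lies on the relative boundary of none of the convex sets $A\mathbb R^S-\operatorname{dom}\vartheta$;*

*(iii) $\vartheta$ is definable and $b\notin N_1$, where $N_1$ is a null set depending only on $\vartheta$, $A$ and $\mu$.*

**Proof** Let $\bar x$ be a local minimizer of (1) with support $S$. Then $\bar x$ minimizes $f_b$ locally on $\mathbb R^S$.

(i) Let $x\in\operatorname{dom}f_b$ be near $\bar x$. By (5), there is $x'\in\operatorname{dom}f_b\cap\mathbb R^S$ with $\|x-x'\|\le H\|x_{S^c}\|_1$. This point is also near $\bar x$. If $L'$ is a local Lipschitz constant of $f_b$, then

$$f_b(x)\ge f_b(x')-L'H\|x_{S^c}\|_1\ge f_b(\bar x)-L'H\|x_{S^c}\|_1.$$

(ii) The function $m(u):=\inf_{\mathbb R^S}f_u$ is convex and nonnegative, and its domain is $A\mathbb R^S-\operatorname{dom}\vartheta$. By convexity $m(b)=f_b(\bar x)$, so $b$ is in the relative interior of this domain. Hence $m$ has a subgradient $\zeta$ at $b$ [17, Theorem 23.4]. By (4),

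$$f_b(x)\ge m(b-Ax_{S^c})\ge f_b(\bar x)-\|A^{\mathbb T}\zeta\|_\infty\|x_{S^c}\|_1 .$$

(iii) For each $S$ and each closed ball $B\subseteq\mathbb R^S$ with rational center and radius, the function $m_B(u):=\inf_Bf_u$ is definable. By Lemma 3(iii), it is finite and $C^1$ near every point of its domain outside a null set. Let $N_1$ be the union of these countably many null sets.

Choose such a ball $B$ that contains $\bar x$ in its interior relative to $\mathbb R^S$ and satisfies $m_B(b)=f_b(\bar x)$. For $x$ near $\bar x$, (4) gives $f_b(x)\ge m_B(b-Ax_{S^c})$. Since $m_B$ is Lipschitz near $b$, the point $\bar x$ is calm. □

**Theorem 2** *Let $\vartheta$ be proper and lsc, $\mu>0$, $\phi\in\mathscr L$, and let $b$ be feasible. The following are equivalent:*

*(a) $\kappa(b)<\infty$;*

*(b) the surrogate is exact at $(b,\rho)$ for all large $\rho$;*

*(c) problems (1) and (3) have the same global minimizers for an unbounded set of $\rho$;*

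*(d) every global minimizer of (1) is calm.*

*In particular, they hold for every feasible $b$ under (H). If $\vartheta$ is convex or definable, they hold for all feasible $b$ outside a null set that is independent of $\nu$ and $\phi$.*

**Proof** Lemma 4 gives (a)⇒(b), and (b)⇒(c) is immediate.

(c)⇒(d). Let $\bar x$ be a global minimizer with support $S$. Take $\rho$ as in (c) with $\rho|\bar x_i|\ge c$ for all $i\in S$. Then, for every $x$,

$$f_b(\bar x)+\nu|S|=\Theta_{b,\rho}(\bar x)\le\Theta_{b,\rho}(x)\le f_b(x)+\nu|S|+\nu\rho\|x_{S^c}\|_1 .$$

(d)⇒(a). Suppose $\kappa(b)=\infty$. Then there are a fixed $S$, a sequence $k\to\infty$ and points $x^k$ with

$$f_b(x^k)+\nu|S|+\nu k\|x^k_{S^c}\|_1<v(b).$$

Since $\mu>0$, we may assume $x^k\to\bar x$, and then $\bar x\in\mathbb R^S$. Lower semicontinuity gives $\Theta_b(\bar x)\le f_b(\bar x)+\nu|S|\le v(b)$. Equality must hold throughout, so $\bar x$ is a global minimizer with support $S$. The displayed inequality becomes $f_b(x^k)+\nu k\|x^k_{S^c}\|_1<f_b(\bar x)$, which contradicts the calmness of $\bar x$.

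The final assertions follow from Proposition 1, because the relative boundary of a convex set is null. □

By a theorem of Klee [12], a closed convex set $D$ is locally polyhedral if and only if the cone $\mathbb R_+(D-z)$ is closed for every $z\in D$. The next result therefore shows that exceptional data occur for every closed convex domain that is not locally polyhedral.

**Proposition 3** *Let $D\subseteq\mathbb R^n$ be closed and convex, and suppose that $K=\mathbb R_+(D-z)$ is not closed for some $z\in D$. Let $0<\mu<\nu$. Then there are a matrix $A$, a feasible $b$, and a convex loss that is Lipschitz on its domain $D$, such that $\kappa(b)=\infty$.*

**Proof** Pick $d\in\operatorname{cl}K\setminus K$ and an invertible $A$ with $Ae_1=d$, where $e_1$ is the first unit vector. Put $b=d-z$, so that $Ax-b=z+A(x-e_1)$. Define $\vartheta$ by

$$\vartheta(Ax-b)=2\nu|x_1-5/4|+\delta_D(Ax-b).$$

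Then $\Theta_b(e_1)=(3\nu+\mu)/2<2\nu$. Any point with $\|x\|_0\ge2$ or $x_1=0$ has value at least $2\nu$. A point $te_1$ has finite value only if $t\le1$, and $2\nu(5/4-t)+\mu t^2/2$ decreases on $(-\infty,1]$. Hence $e_1$ is the global minimizer.

Take $d^j\in K$ with $d^j\to d$, and put $h^j=A^{-1}d^j$, so that $h^j\to e_1$. For small $t>0$ we have $e_1+th^j\in\operatorname{dom}f_b$. If $e_1$ were calm, letting $t\downarrow0$ would give

$$(\mu-2\nu)h^j_1\ge-L\sum_{i\ge2}|h^j_i|.$$

As $j\to\infty$ this yields $\mu\ge2\nu$, which is false. Theorem 2 now gives $\kappa(b)=\infty$. □

Some structure on the loss is needed even for a conclusion that holds almost everywhere.

**Example 1** Let $n=p=1$, $A=1$ and $\mu>0$. On $[0,1]$, let $\vartheta$ be a Brownian path shifted to be nonnegative, and put $\vartheta=+\infty$ elsewhere. If $\nu>\max_{[0,1]}\vartheta$, then $0$ solves (1) for all $b\in(-1,0)$. By the law of the iterated logarithm and Fubini's theorem, almost every path has lower right derivative $-\infty$ almost everywhere. For such a path, $\kappa(b)=\infty$ for almost every $b\in(-1,0)$.

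## 4 Sharp bound on the penalty parameter

In this section we estimate $\kappa$ for any $\mu\ge0$, under the following assumption.

**Assumption 1** There are $z_0\in\mathbb R^n$, $r>0$ and $M\ge0$ such that, with $\mathcal C:=\{z_0+Ay\mid\|y\|_1\le r\}$,

$$\vartheta((1-\alpha)z+\alpha u)\le\vartheta(z)+\alpha M\qquad\text{for all }z\in\mathbb R^n,\ u\in\mathcal C,\ \alpha\in(0,1).$$

**Remark 2** **(a)** A convex loss satisfies the assumption with $M=\max_{j,\pm}\vartheta(z_0\pm rA_{\cdot j})$ whenever this number is finite. This covers every convex loss whose domain has an interior point.

**(b)** A loss that is $L$-Lipschitz on a compact convex domain $D\supseteq\mathcal C$ satisfies it with $M=L\operatorname{diam}D$.

**(c)** For fixed $\mathcal C$, the assumption is preserved by finite sums, where the constants $M$ add, and by finite minima, where the largest one is taken. Truncated and trimmed versions of finite convex losses are therefore covered.

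**(d)** Both losses in (2) satisfy it with $z_0=0$ and $M=0$. For the first, take $r=\varepsilon/\max_j\|A_{\cdot j}\|$. The second equals $\sum_i\min\{1,\delta_{[-\varepsilon,\varepsilon]}(z_i)\}$, and one can take $r=\varepsilon/\max_{i,j}|A_{ij}|$.

### 4.1 Exactness along rays

For $b\in\mathbb R^n$ and $s\in\mathbb R$, put

$$b^s:=e^s(b+z_0)-z_0 .$$

The key step is that deleting small entries of $x$ can be compensated by moving the data along this one ray, whichever entries are deleted.

**Lemma 5** *Suppose that Assumption 1 holds. If $h>0$ and $\|x_{S^c}\|_1\le rh$, then*

$$v(b^{s-h})\le f_{b^s}(x)+\nu|S|+Mh.$$

*In particular, $v(b^{s-h})\le v(b^s)+Mh$.*

**Proof** Put $\alpha=1-e^{-h}$, $x'=e^{-h}x_S$ and $y=-x_{S^c}/(e^h-1)$. Then $\alpha\le h$, $\|y\|_1\le r$ and $\alpha y=-e^{-h}x_{S^c}$. Since $b^{s-h}=e^{-h}b^s-\alpha z_0$, we obtain

$$Ax'-b^{s-h}=(1-\alpha)(Ax-b^s)+\alpha(z_0+Ay).$$

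Assumption 1 gives $\vartheta(Ax'-b^{s-h})\le\vartheta(Ax-b^s)+Mh$. Also $\|x'\|\le\|x\|$ and $\|x'\|_0\le|S|$, which proves the first claim. For the second, let $S$ be the support of $x$ and take the infimum over $x$. □

**Theorem 4** *Suppose that Assumption 1 holds and $\mu\ge0$. For all $b\in\mathbb R^n$, $s_0<s_1$, $V\ge0$ and $k>0$,*

$$\operatorname{meas}\{s\in[s_0,s_1]\mid v(b^s)\le V,\ \kappa(b^s)\ge k\}\le\frac{\min\{v(b^{s_1}),V\}+M(s_1-s_0)}{\nu rk}. \tag{8}$$

*If $b$ is feasible, then so is $b^s$ for every $s\le0$. In that case, for all $\phi\in\mathscr L$ and $\ell,\rho>0$,*

$$\operatorname{meas}\{s\in[-\ell,0]\mid\text{the surrogate is not exact at }(b^s,\rho)\}\le\frac{c\,(v(b)+M\ell)}{\nu r\rho}. \tag{9}$$

**Proof** It suffices to prove (8) with the condition $\kappa(b^s)>k$, since that version can be applied to $k'<k$ with $k'\uparrow k$. Put $\lambda=\nu rk$. The bound is trivial if $\lambda\le M$, so assume $\lambda>M$. By Lemma 5, the function

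$$g(s):=\min\{v(b^s),V\}+Ms$$

is nondecreasing on $\mathbb R$. It also satisfies $g(s)\ge Ms$.

Let $s\in(s_0,s_1]$ satisfy $v(b^s)\le V$ and $\kappa(b^s)>k$. Then some $x$ and $S$ satisfy

$$f_{b^s}(x)+\nu|S|+\nu k\|x_{S^c}\|_1<v(b^s).$$

Here $x_{S^c}\ne0$, since otherwise $\Theta_{b^s}(x)<v(b^s)$. Lemma 5 with $h=\|x_{S^c}\|_1/r$ yields

$$g(s-h)\le f_{b^s}(x)+\nu|S|+Ms<g(s)-\lambda h. \tag{10}$$

Define $G=g$ on $(s_0,s_1]$ and $G(s_0)=Ms_0$. This function is nondecreasing. We claim that $s$ belongs to the set $E$ of Lemma 2. If $s-h>s_0$, this is (10). Otherwise $h\ge s-s_0$, and (10) together with $g(s-h)\ge M(s-h)$ gives

$$G(s)-G(s_0)>\lambda h-M\big(h-(s-s_0)\big)\ge\lambda(s-s_0).$$

This proves the claim, and Lemma 2 gives (8).

Now let $b$ be feasible. Lemma 5 gives $v(b^s)\le v(b)+M|s|$ for $s\le0$. By Lemma 4(i), failure of exactness at $(b^s,\rho)$ implies $\kappa(b^s)\ge\rho/c$. So (9) follows from (8) on $[-\ell,0]$, with $V=v(b)+M\ell$ and $k=\rho/c$. □

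**Remark 3** **(a)** Consider $\min\{\|x\|_0\mid\|Ax-b\|\le\varepsilon\}$, where $A$ has unit columns and the optimal value is $k_0\ge1$. Replace $b$ by $e^sb$, with $s$ uniform on $[-\ell,0]$. With probability at least $1-\eta$, every surrogate is then exact for all $\rho\ge ck_0/(\varepsilon\ell\eta)$. This holds however many columns $A$ has and however strongly they are correlated.

**(b)** Lemmas 4 and 5, Theorem 4 and Theorem 5 below also hold for rank regularization. Let $x$ be a matrix and $A$ a linear map. Read $|x_i|$, $\|x\|_0$, $\|x\|_1$ and $\|x\|$ as the singular values, rank, nuclear norm and Frobenius norm. Let $x_S$ be the partial sum over $S$ of any singular value decomposition. The proofs are unchanged, because they use only

$$x=x_S+x_{S^c},\qquad\|x_S\|\le\|x\|,\qquad\|x_S\|_0\le|S|,\qquad\|x_{S^c}\|_1=\sum_{i\notin S}|x_i|.$$

Thus, under Assumption 1, the rank surrogates are exact for large $\rho$ and almost all feasible data, without the calmness assumption of [15].

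### 4.2 Exactness for noisy observations

When $b$ already contains Gaussian noise, no additional perturbation is needed.

**Theorem 5** *Suppose that Assumption 1 holds and $\mu\ge0$. Let $b=\bar b+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I_n)$. For all $V\ge0$ and $k>0$,*

$$\mathbb P\{v(b)\le V,\ \kappa(b)\ge k\}\le\frac1{\nu rk}\Big(M+\frac V2\sqrt{2n+\|\bar b+z_0\|^2/\sigma^2}\Big).$$

**Proof** We first check measurability. Let $v_k(b):=\inf_x\{f_b(x)+\nu\sum_i\min(1,k|x_i|)\}$. For feasible $b$, we have $\kappa(b)>k$ exactly when $v_k(b)<v(b)$. Restricting $x$ to the balls $\|x\|\le j$ writes $v$ and $v_k$ as countable infima of lsc functions. So the event in the theorem is given by a Borel set $\mathcal E$ of vectors $b$.

Put $m=\bar b+z_0$, and let $q$ be the density of $N(m,\sigma^2I_n)$. For a unit vector $d$, set

$$\omega_d(s):=e^{ns}q(e^sd),\qquad \mathcal E_d:=\{s\mid e^sd-z_0\in\mathcal E\}.$$

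In polar coordinates, $\mathbb P\{b\in\mathcal E\}$ is the integral of $\int_{\mathcal E_d}\omega_d$ over the unit sphere. We have

$$\omega_d'(s)=W(e^sd)\,\omega_d(s),\qquad W(u):=n-\langle u,u-m\rangle/\sigma^2 .$$

The function $t\mapsto W(td)$ is a strictly concave quadratic that is positive at $0$. Hence $\omega_d$ first increases and then decreases, and it tends to $0$ at both ends. Its positive superlevel sets are bounded intervals, and $\max\omega_d=\frac12\int|\omega_d'|$.

Apply (8), for the ray through $d-z_0$, on each interval $\{\omega_d\ge\tau\}$. Integrating over $0<\tau<\max\omega_d$ gives

$$\int_{\mathcal E_d}\omega_d\le\frac1{\nu rk}\Big(\frac V2\int_{\mathbb R}|\omega_d'|+M\int_{\mathbb R}\omega_d\Big).$$

Integration over the sphere bounds the probability by $\big(M+\frac V2\mathbb E|W(m+\sigma\xi)|\big)/(\nu rk)$. Finally,

$$W(m+\sigma\xi)=n-\|\xi\|^2-\langle m,\xi\rangle/\sigma$$

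has second moment $2n+\|m\|^2/\sigma^2$. The Cauchy–Schwarz inequality completes the proof. □

For example, let $b=Ax^*+\sigma\xi$ with $\|A_{\cdot j}\|\le\sqrt n$. Take the first loss in (2) with $\varepsilon=2\sigma\sqrt n$, so that $r=2\sigma$ and $M=0$. With probability at least $1-e^{-n/2}$ we have $\|\xi\|\le2\sqrt n$, and then $v(b)\le V:=\nu\|x^*\|_0+\frac\mu2\|x^*\|^2$. Hence the surrogate is exact with probability at least

$$1-e^{-n/2}-\frac{cV}{4\nu\sigma\rho}\sqrt{2n+\|Ax^*\|^2/\sigma^2}.$$

This bound does not depend on $p$ and needs no restricted eigenvalue condition.

### 4.3 Sharpness

**Example 2** The right side of (9) cannot be multiplied by a constant smaller than one, for any $\phi$ and any $p$.

Take $n=p$, $A=I$, $\vartheta=\delta_{[-r,r]^p}$, $z_0=0$, $M=0$ and $b_i=re^{i\ell/p}$. Both problems separate over the coordinates. Suppose that, for some $i$,

$$0<s+i\ell/p<\log\big(1+c/(r\rho)\big).$$

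Then $x_i$ is confined to $[t,t+2r]$, where $t=e^sb_i-r\in(0,c/\rho)$. Since $P(\rho t)<1$, the optimal value of (3) is smaller than that of (1). If $\mu=0$, the solution sets differ too: the whole interval is optimal for (1), while only $t$ is optimal for (3).

For large $\rho$, these $p$ intervals of $s$ are disjoint and lie in $[-\ell,0]$. So the left side of (9) is at least $p\log(1+c/(r\rho))$. For $\mu=0$ the right side is $pc/(r\rho)$, and the ratio tends to $1$ as $\rho\to\infty$. For $\mu>0$ the ratio tends to $\nu p/v(b)$, which tends to $1$ as $\mu\downarrow0$.

**Example 3** Without Assumption 1, the threshold can be exponential for almost all data in a cube, even when (H) holds.

Let $\vartheta=\delta_{\{0\}}$, $\mu=0$, $n=m+1$ and $p=2m+1$. Let $Ax=b$ be the system

$$x_i+x_{m+i}=b_i\quad(1\le i\le m),\qquad x_p+\sum_{i=1}^m(2/3)^ix_i=b_n .$$

Almost every $b\in[1,4/3]^n$ lies outside all spans of $m$ columns, and then $v(b)=\nu(m+1)$.

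The numbers $w_i=(2/3)^ib_i$ satisfy $b_n\le2w_1$ and $w_i\le2w_{i+1}$. Starting from $b_n$, subtract $w_1,\dots,w_m$ in turn whenever the result is nonnegative. By induction, the remainder after step $i$ is at most $w_i$.

Put $x_i=b_i$ if $w_i$ was subtracted, and $x_{m+i}=b_i$ otherwise. Let $S$ consist of these $m$ indices, let $x_p$ be the final remainder, and set all other entries to zero. Then $Ax=b$, and (7) gives

$$\kappa(b)\ge1/w_m\ge\tfrac34(3/2)^{n-1}.$$

By Lemma 4(ii), no smaller $\rho$ is exact.

## 5 Equivalence of local minimizers

Let $x$ be a local minimizer of (3), and put $S=\{i\mid\rho|x_i|\ge c\}$. Since $P\le1$ and $P(\rho|x_i|)=1$ for $i\in S$, the point $x$ is also a local minimizer of

$$x'\mapsto f_b(x')+\nu\sum_{i\notin S}P(\rho|x_i'|). \tag{11}$$

For generic data this limits the slope of the penalty at the small entries of $x$. The next lemma is proved in Appendix B.

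**Lemma 6** *Let $\vartheta$ be definable. There is a null set $N_2$, depending only on $\vartheta$, $A$ and $\mu$, with the following property. For $b\notin N_2$ there is $K>0$ such that, for all large $\rho$, every local minimizer $x$ of (3) satisfies*

$$\nu\rho P'_-(\rho|x_i|)\le K\qquad\text{whenever }0<\rho|x_i|<c.$$

**Assumption 2** We have $\mu>0$, the vector $b$ is feasible, $\vartheta$ and $\phi\in\mathscr L$ are definable, and one of the following holds:

(a) $\vartheta$ satisfies (H), and either $\vartheta$ is convex or both $\vartheta$ and $\phi$ are semialgebraic;

(b) $b\notin N_1\cup N_2$.

Case (a) excludes no feasible $b$. Case (b) requires no convexity, continuity or polyhedrality.

**Proposition 6** *Under Assumption 2, for all large $\rho$, no local minimizer $x$ of (3) has an entry with $0<|x_i|<c/\rho$.*

**Proof** Suppose the contrary. The pairs $(\rho,x)$ that violate the conclusion form a definable set with unbounded projection to the $\rho$-axis. By Lemma 3(i) and (ii), there is a definable curve $x(\rho)$ of such local minimizers on a half-line. For semialgebraic data we choose the curve semialgebraic. After shrinking the half-line, we may assume the following:

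- the maps $x(\rho)$ and $F(\rho):=f_b(x(\rho))$ are $C^2$;
- the sets $S=\{i\mid\rho|x_i(\rho)|\ge c\}$ and $T=\{i\mid0<\rho|x_i(\rho)|<c\}\ne\emptyset$ do not depend on $\rho$;
- for $i\in T$, the function $y_i(\rho):=|x_i(\rho)|$ satisfies $y_i'<0$.

The last property holds because $y_i$ is positive, tends to $0$, and has a derivative of constant sign. Put $\tau_i(\rho):=\rho y_i(\rho)\in(0,c)$ and

$$\Phi(s,\rho):=F(s)+\nu\sum_{i\in T}P(\rho y_i(s)).$$

By (11), the function $\Phi(\cdot,\rho)$ has a local minimum at $s=\rho$.

*Step 1: in case (a), the curve is bounded as $\rho\to\infty$.* Since $\mu>0$, it suffices to bound $F$.

Suppose first that $\vartheta$ is convex. By (11) and convexity, $x(\rho)$ minimizes $f_b$ over

$$\{x'\in\operatorname{dom}f_b\mid x'_{S^c}=x(\rho)_{S^c}\}.$$

Apply (5) at a fixed point of $\operatorname{dom}f_b$. Since $x(\rho)_{S^c}\to0$, these polyhedra all meet one fixed bounded set. By (H), $f_b$ is bounded on bounded subsets of its domain, so $F$ is bounded.

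Suppose next that the data are semialgebraic. Use $\Phi(\rho,\rho)\le\Phi(s,\rho)$ as $s\uparrow\rho$, together with the $1$-Lipschitz property of $P$. This gives $F'(\rho)\le-\nu\rho\sum_{i\in T}y_i'(\rho)$. Integrating by parts from a fixed $\rho_1$ and using $y_i(s)\le c/s$, we obtain

$$F(\rho)\le F(\rho_1)+\nu pc\big(1+\log(\rho/\rho_1)\big).$$

By Lemma 3(i) and (iv), $F$ is bounded.

*Step 2: $P'_-(\tau_i(\rho))\to0$ for every $i\in T$.* In case (b) this follows from Lemma 6.

In case (a), Step 1 and Lemma 3(i) show that $x(\rho)$ converges to some $\bar x$, and $\bar x_{S^c}=0$. The polyhedron $\operatorname{dom}f_b$ is the finite disjoint union of the relative interiors of its faces. So there are a face $Q$ and a number $\rho_2$ such that $x(\rho)\in\operatorname{ri}Q$ for all $\rho\ge\rho_2$. In particular, $\bar x\in Q$.

Put $d=\bar x-x(\rho_2)$. For $\rho\ge\rho_2$ and small $t>0$, the point $x(\rho)+td$ lies in $Q$ and vanishes outside $S\cup T$. For $i\in T$, its $i$th entry has modulus $y_i(\rho)-ty_i(\rho_2)$.

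Let $L$ be a Lipschitz constant of $f_b$ on its domain near $\bar x$. For large $\rho$ and small $t>0$, (11) and the concavity of $P$ give

$$0\le Lt\|d\|-\nu\rho t\sum_{i\in T}P'_-(\tau_i(\rho))\,y_i(\rho_2).$$

Every term of the sum is positive. Hence $P'_-(\tau_i(\rho))=O(1/\rho)$ for each $i\in T$.

*Step 3: differentiation in $\rho$.* By Lemma 1, $P'_-$ is positive and nonincreasing on $(0,c)$. Step 2 therefore implies that $\tau_i(\rho)\to c$ for all $i\in T$, and that $P'_-(t)\to0$ as $t\uparrow c$.

By Lemma 3(i), there is an interval $(c-\eta,c)$ on which $P$ is $C^2$ and the derivative of $tP'(t)$ has constant sign. The function $tP'(t)$ is positive there and tends to $0$ as $t\uparrow c$. Thus

$$P'(t)+tP''(t)<0\qquad\text{on }(c-\eta,c). \tag{12}$$

For all large $\rho$, the function $\Phi$ is $C^2$ near $(\rho,\rho)$. Local minimality gives $\Phi_s(\rho,\rho)=0$ and $\Phi_{ss}(\rho,\rho)\ge0$. Differentiating the first identity in $\rho$ yields

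$$\Phi_{s\rho}(\rho,\rho)=-\Phi_{ss}(\rho,\rho)\le0.$$

On the other hand, $F$ does not enter the mixed derivative. By (12) and $y_i'<0$,

$$\Phi_{s\rho}(\rho,\rho)=\nu\sum_{i\in T}\big[P'(\tau_i)+\tau_iP''(\tau_i)\big]\,y_i'(\rho)>0.$$

This contradiction proves the proposition. □

**Theorem 7** *Under Assumption 2, there is $\bar\rho$ such that the following hold for every $\rho\ge\bar\rho$.*

*(i) The surrogate is exact at $(b,\rho)$.*

*(ii) Every local minimizer of (3) is a local minimizer of (1) with the same objective value.*

*(iii) Problems (1) and (3) have the same strict local minimizers and the same set of local minimum values.*

*(iv) If $\vartheta$ is convex, they have the same local minimizers.*

**Proof** Part (i) follows from Proposition 1 and Theorem 2.

By Proposition 6, for large $\rho$ each local minimizer $x$ of (3) satisfies $\Theta_{b,\rho}(x)=\Theta_b(x)$. Since $\Theta_b\ge\Theta_{b,\rho}$ everywhere, $x$ is a local minimizer of (1). It is strict for (1) if it is strict for (3). This proves (ii), and one inclusion in each assertion of (iii) and (iv).

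For the converse, let $\bar x$ be a local minimizer of (1) with support $S$. By Proposition 1 it is calm, with some constant $L$. Suppose that $\nu\rho>cL$ and $\rho|\bar x_i|>c$ for all $i\in S$. For $x$ near $\bar x$, Lemma 1 gives

$$\Theta_{b,\rho}(x)\ge\Theta_b(\bar x)+(\nu\rho/c-L)\|x_{S^c}\|_1 .$$

Moreover, $\Theta_{b,\rho}(x)=\Theta_b(x)$ for such $x$ when $x_{S^c}=0$. So $\bar x$ is a local minimizer of (3) with the same value, and it is strict for (3) if it is strict for (1).

It remains to choose one $\bar\rho$ for all the points needed. By Lemma 3(iii), the local minimizers of (1) form a finite union of cells on each of which $\Theta_b$ is $C^1$. Its derivative along each cell vanishes, so it is constant on the cell. Choose one point in each cell.

The resulting finite set represents every local minimum value. It contains every strict local minimizer, because the cell of such a point must be a singleton. If $\vartheta$ is convex, then $f_b$ is strongly convex and each support carries at most one local minimizer. In that case all the cells are singletons. Applying the converse argument to this finite set completes the proof. □

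Definability cannot be omitted, even for a convex Lipschitz loss in one variable.

**Example 4** Let $n=p=1$, $A=1$, $b=0$ and $0<\mu<2/3$. Put $z_j=2^{-j}$ and

$$\vartheta(z)=|z-1|+\sum_{j\ge1}4^{-j}|z-z_j|.$$

The set $-\partial f_0(z_j)$ is a nondegenerate subinterval of $(0,4/3]$. Hence $z_j$ is not a local minimizer of (1).

For SCAD or MCP, the function $\rho\mapsto\nu\rho P'(\rho z_j)$ is continuous and vanishes at $\rho=c/z_j$. For large $j$, it exceeds $4/3$ at $\rho=c/(2z_j)$. So its value is interior to $-\partial f_0(z_j)$ for some $\rho_j\ge c/(2z_j)$. Then $z_j$ is a strict local minimizer of $\Theta_{0,\rho_j}$, and $\rho_j\to\infty$.

**Remark 4** Theorem 7 does not extend to critical points. Replace the loss in Example 4 by $|z-1|$. For SCAD or MCP and every large $\rho$, the equation $\nu\rho P'(\rho x)=1-\mu x$ has a root in $(0,c/\rho)$. This root is a critical point of (3) but not of (1).

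## 6 Conclusions

We replaced the hypotheses of [23, Theorem 2] by a necessary and sufficient condition, which holds for almost all data when the loss is convex or definable. Under Assumption 1, we bounded the measure of the data for which a given penalty parameter fails, with an optimal constant and no dependence on the conditioning of $A$. Under Assumption 2, we extended the equivalence to local minimizers.

The explicit bounds concern global minimizers and hold outside a small set of data. Proposition 3 shows that an exceptional set is unavoidable. The threshold in Theorem 7 is not explicit, and estimating it remains open.

## Appendix A: Proof of Lemma 2

Define

$$\underline G(s):=\inf_{s'\in[s_0,s_1]}\{G(s')+\lambda\max(s-s',0)\}.$$

This function is nondecreasing and $\lambda$-Lipschitz, with $\underline G\le G$ and $\underline G(s_0)=G(s_0)$. Since $G$ is nondecreasing, the infimum may be restricted to $s'\le s$. Hence $E=\{\underline G<G\}$, which is a Borel set, and

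$$\underline G(s)-\lambda s=\inf_{s_0\le s'\le s}\{G(s')-\lambda s'\}.$$

Let $s\in E\cap(s_0,s_1)$ be a continuity point of $G$. For all $s'$ near $s$, the quantity $G(s')-\lambda s'$ exceeds the last infimum by a fixed positive amount. So that infimum, as a function of its upper endpoint, is constant near $s$. Therefore $\underline G'(s)=\lambda$.

Since $G$ has at most countably many discontinuities,

$$\lambda\operatorname{meas}E\le\int_{s_0}^{s_1}\underline G'=\underline G(s_1)-\underline G(s_0)\le G(s_1)-G(s_0).\qquad\square$$

## Appendix B: Proof of Lemma 6

For each $S$, consider the definable set

$$Z_S:=\{(u,x)\in\mathbb R^n\times\mathbb R^S\mid x\text{ is a local minimizer of }f_u\text{ on }\mathbb R^S\}.$$

Apply Lemma 3(iii) to $Z_S$ and the function $(u,x)\mapsto f_u(x)$. Let $N_2$ be the union, over all $S$, of the projected cells that are not open. This is a null set.

Let $C\subseteq Z_S$ be a cell with open projection $U$, parametrized by $(u,X(u,w))$ as in Sect. 2.3. For fixed $u$, the $C^1$ function $w\mapsto f_u(X(u,w))$ has a local minimum at every point of $(0,1)^d$. It is therefore constant. Thus

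$$f_u(X(u,w))=\chi_C(u)$$

for a $C^1$ function $\chi_C$ on $U$.

Fix $b\notin N_2$. Choose a closed ball $B$ about $b$ that, for every $S$, lies in the projected cell containing $b$. Let $L$ be a common Lipschitz constant on $B$ for the finitely many functions $\chi_C$ defined there. Take $\rho$ so large that $b-Ay\in B$ whenever $\|y\|_\infty\le c/\rho$.

Let $x$ be a local minimizer of (3). Put $S=\{i\mid\rho|x_i|\ge c\}$ and $y=x_{S^c}$. By (4) and (11), $(b-Ay,x_S)\in Z_S$. This pair lies in a cell $C$ whose projection contains $B$, so $x_S=X(b-Ay,w)$ for some $w$.

Suppose $y_i\ne0$. For $0<t<|y_i|$, obtain $y^t$ from $y$ by reducing the modulus of its $i$th entry by $t$. Put $x^t=X(b-Ay^t,w)+y^t$. Then $x^t\to x$ as $t\downarrow0$. By (4) and $\|y^t\|\le\|y\|$,

$$f_b(x^t)-f_b(x)\le\chi_C(b-Ay^t)-\chi_C(b-Ay)\le L\|A_{\cdot i}\|\,t .$$

For small $t$, (11) and the concavity of $P$ now give

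$$0\le L\|A_{\cdot i}\|\,t-\nu\rho P'_-(\rho|x_i|)\,t.$$

The lemma follows with $K=1+L\max_j\|A_{\cdot j}\|$. □

## References

1. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
2. Bian, W., Chen, X.J.: A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. SIAM J. Numer. Anal. **58**, 858–883 (2020)
3. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
4. Burke, J.V.: Calmness and exact penalization. SIAM J. Control Optim. **29**, 493–497 (1991)
5. Chen, X.J., Xu, F.M., Ye, Y.Y.: Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM J. Sci. Comput. **32**, 2832–2852 (2010)
6. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
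7. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
8. Essafri, M., Calatroni, L., Soubies, E.: Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms. arXiv:2402.06483
9. Fan, J.Q., Li, R.Z.: Variable selection via nonconcave penalized likelihood and its oracle properties. J. Am. Stat. Assoc. **96**, 1348–1360 (2001)
10. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
11. Kanzow, C., Weiß, F.: An exact penalty approach for general $\ell_0$-sparse optimization problems. arXiv:2312.15706
12. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
13. Le Thi, H.A., Pham Dinh, T., Le, H.M., Vo, X.T.: DC approximation approaches for sparse optimization. Eur. J. Oper. Res. **244**, 26–46 (2015)
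14. Liu, Y.L., Bi, S.J., Pan, S.H.: Equivalent Lipschitz surrogates for zero-norm and rank optimization problems. J. Global Optim. **72**, 679–704 (2018)
15. Qian, Y.T., Pan, S.H., Liu, Y.L.: Calmness of partial perturbation to composite rank constraint systems and its applications. arXiv:2102.10373
16. Riesz, F.: Sur un théorème de maximum de MM. Hardy et Littlewood. J. London Math. Soc. **7**, 10–13 (1932)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Soubies, E., Blanc-Féraud, L., Aubert, G.: A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. SIAM J. Optim. **27**, 2034–2060 (2017)
19. Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
20. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
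21. Yagishita, S., Gotoh, J.: Exact penalization at d-stationary points of cardinality- or rank-constrained problem. arXiv:2209.02315
22. Zhang, C.H.: Nearly unbiased variable selection under minimax concave penalty. Ann. Stat. **38**, 894–942 (2010)
23. Zhang, D.D., Pan, S.H., Bi, S.J., Sun, D.F.: Zero-norm regularized problems: equivalent surrogates, proximal MM method and statistical error bound. Comput. Optim. Appl. **86**, 627–667 (2023)
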